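# The exact price of Tukey depth for multivariate fuzzy medians

Claude

*Autonomous unpublished manuscript*

**Abstract.** For an integrably bounded fuzzy random variable on the real line, the minimizers of the expected $\rho_1$-distance (the 1-medians) are known to be exactly the maximizers of Tukey depth. We determine how much of this remains true in $\mathbb R^p$. For $0<\tau\le 1/(p+1)$, requiring Tukey depth at least $\tau$ multiplies the infimum of the expected distance by at most
$$\max\Big\{1,\ \max_{1\le j\le p}\Big(1-\frac2j+\frac1{1-(p+1-j)\tau}\Big)\Big\}.$$
We construct examples showing that this factor is optimal for every such $p$ and $\tau$. In particular, Tukey medians minimize the expected distance up to the sharp factor $p$, while depth $1/(2p)$ never costs more than a factor $3$. For $p\ge3$, all 1-medians can have depth zero, and merely asking for positive depth can cost a factor arbitrarily close to $2-2/p$.

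## 1. Introduction

A median of an integrable real random variable solves two problems at once. It makes the smaller of the two tail probabilities as large as possible, and it minimizes the expected distance to the variable. In $\mathbb R^p$ the first problem leads to Tukey's halfspace median [15] and the second to the spatial median. These are different points in general.

Both problems have been carried over to fuzzy data by means of support functions. Sinova et al. [14] introduced the 1-medians of a fuzzy random number, which minimize the expected $\rho_1$-distance. González-De La Fuente, Nieto-Reyes and Terán defined a Tukey depth $D_{FT}$ for fuzzy sets [6]. In [7, Theorems 4.2 and 4.4] they proved that every integrably bounded fuzzy random variable $\mathcal X$ on the real line satisfies
$$\operatorname{Med}_1(\mathcal X)=\operatorname{Med}_s(\mathcal X)=\operatorname{Med}(\mathcal X;D_{FT}).\tag{1}$$
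The three sets consist of the 1-medians, the support medians and the Tukey medians. They also showed that support medians need not exist in the plane [7, Example 3.3], and proposed depth medians for multivariate fuzzy data.

This leaves open how the two outer sets in (1) are related when $p\ge2$. The question matters for inference. In [8], Tukey medians in $\mathbb R^p$ are shown to be consistent under continuity and uniqueness assumptions, and (1) is used to interpret that result in terms of 1-medians.

We give the optimal quantitative replacement for (1). For every dimension $p$ and every $\tau\in(0,1/2]$, we compute the largest factor by which the requirement $D_{FT}\ge\tau$, when it can be met, increases the infimum of the expected distance. For $p\geq 2$, this factor starts at $2-2/p$ as $\tau\downarrow0$, rises to $p$ at $\tau=1/(p+1)$, and falls to $1$ at $\tau=1/2$. The main lower bound uses the nested levels of a fuzzy set to make $\rho_1$ imitate the $\ell^1$-norm, although $\rho_1$ is rotation invariant.

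Several ingredients come from earlier work. Obtaining depth $1/(p+1)$ from Helly's theorem is the classical proof of Rado's centerpoint theorem [12]. Intersections of halfspaces determined by quantiles, or other functionals, of a random support function are studied by Martínez-Sandoval and Tamam [10] and by Fissler and Molchanov [5]. Depths of sets are considered by Cascos et al. [4]. Lemma 5.1 was suggested by Bohnenblust's bound $2-2/n$ for projections onto hyperplanes of $n$-dimensional normed spaces [3]. Worst-case comparisons between voting locations and distance-minimizing locations on networks appear in [2, 9], and the elementary Proposition 3.2 is of that kind. Our contribution is the simultaneous control of depth and distance, together with the matching examples. We know of no earlier bound of this type for multivariate fuzzy data.

Section 2 fixes the notation. Section 3 defines the price of depth and gives two elementary bounds. Section 4 states the main results and describes the examples. The proofs are collected in Section 5, and Section 6 closes with a discussion.

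## 2. Preliminaries

### 2.1. Fuzzy sets

For a non-empty compact convex set $K\subseteq\mathbb R^p$, put $h_K(u)=\max_{x\in K}\langle u,x\rangle$ and $\|K\|=\max_{x\in K}\|x\|$. Its indicator function is $\mathrm I_K$. The standard basis is $e_1,\dots,e_p$, and $du$ denotes the uniform probability measure on the unit sphere $\mathbb S^{p-1}$.

The levels of a function $A:\mathbb R^p\to[0,1]$ are $A_\alpha=\{A\ge\alpha\}$ for $0<\alpha\le1$, and $A_0$ is the closure of $\{A>0\}$. By a *fuzzy set* we mean a member of $\mathcal F_c(\mathbb R^p)$, the class of such functions whose levels are all non-empty, compact and convex. The support function of $A$ is $s_A(u,\alpha)=h_{A_\alpha}(u)$.

If non-empty compact convex sets $K_n$ decrease to $K$, or increase to a union with compact closure $K$, then $h_{K_n}\to h_K$. Hence $s_A(u,\cdot)$ is left-continuous on $(0,1]$ and right-continuous at $0$.

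We use the metric
$$\rho_1(A,B)=\int_0^1\int_{\mathbb S^{p-1}}|s_A(u,\alpha)-s_B(u,\alpha)|\,du\,d\alpha .$$
For points, $\rho_1(\mathrm I_{\{x\}},\mathrm I_{\{y\}})=\kappa\|x-y\|$, where $\kappa=\int|u_1|\,du>0$.

### 2.2. Fuzzy random variables and their medians

A fuzzy random variable [11] is a map $\mathcal X:\Omega\to\mathcal F_c(\mathbb R^p)$ whose levels $\mathcal X_\alpha$ are random compact sets. It is *integrably bounded*, written $\mathcal X\in L^1[\mathcal F_c(\mathbb R^p)]$, if $\mathrm E\|\mathcal X_0\|<\infty$. It is *continuous* if every $s_{\mathcal X}(u,\alpha)$ has a continuous distribution function.

The function $s_{\mathcal X}$ is jointly measurable [1]. By Fubini's theorem, the expected distance from $A$ to $\mathcal X$ is
$$R(A;\mathcal X):=\mathrm E[\rho_1(A,\mathcal X)]=\int_0^1\int_{\mathbb S^{p-1}}\mathrm E|s_{\mathcal X}(u,\alpha)-s_A(u,\alpha)|\,du\,d\alpha.\tag{2}$$
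Put $R^*(\mathcal X)=\inf_AR(A;\mathcal X)$. A *1-median* is a fuzzy set attaining this infimum. Equivalently, it maximizes the $L^1$-depth $D_1=(1+R)^{-1}$.

The *Tukey depth* of $A$ is
$$D_{FT}(A;\mathcal X)=\inf_{u,\alpha}\min\big\{\mathbb P(s_{\mathcal X}(u,\alpha)\le s_A(u,\alpha)),\ \mathbb P(s_{\mathcal X}(u,\alpha)\ge s_A(u,\alpha))\big\},$$
and its maximizers are the *Tukey medians*. A *support median* is a fuzzy set $A$ such that $s_A(u,\alpha)$ is a median of $s_{\mathcal X}(u,\alpha)$ for all $(u,\alpha)$. This is the same as $D_{FT}(A;\mathcal X)\ge1/2$.

### 2.3. Tools from convexity

We need three standard facts; see [13] for background.

- *Helly's theorem.* Consider a family of closed halfspaces of $\mathbb R^p$ in which some finite subfamily has bounded intersection. If any $p+1$ or fewer members have a common point, then so does the whole family.
- *Farkas' lemma.* If a finite system $\langle n_i,x\rangle\le c_i$ has no solution, then there are $\lambda_i\ge0$ with $\sum\lambda_in_i=0$ and $\sum\lambda_ic_i<0$.
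- *Blaschke's selection theorem.* A uniformly bounded sequence of non-empty compact convex sets has a subsequence converging to such a set in the Hausdorff metric.

## 3. Definition of the price of depth

The following quantity measures how far the two descriptions of a median can conflict.

**Definition 3.1.** For $0<\tau\le1/2$, let
$$R_\tau(\mathcal X)=\inf\{R(B;\mathcal X):B\in\mathcal F_c(\mathbb R^p),\ D_{FT}(B;\mathcal X)\ge\tau\}.$$
The *price of depth $\tau$ in dimension $p$* is
$$\pi_p(\tau)=\sup_{\mathcal X}\frac{R_\tau(\mathcal X)}{R^*(\mathcal X)}.$$
The supremum runs over all $\mathcal X\in L^1[\mathcal F_c(\mathbb R^p)]$ such that $R^*(\mathcal X)>0$ and some fuzzy set has depth at least $\tau$.

By (1) and the existence of 1-medians on the line [14], $\pi_1(\tau)=1$ for every $\tau$. In any dimension, a deep fuzzy set cannot have too large an expected distance.

**Proposition 3.2.** *Let $\mathcal X\in L^1[\mathcal F_c(\mathbb R^p)]$ and $0<\tau\le1/2$. If $D_{FT}(B;\mathcal X)\ge\tau$, then*
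$$R(B;\mathcal X)\le\frac{1-\tau}{\tau}R^*(\mathcal X).$$

This bound is poor for small $\tau$, where one would expect a well-chosen $B$ to cost almost nothing. That expectation is correct in the classical setting, in which the data and the candidates are points.

**Proposition 3.3.** *Let $\mathcal X=\mathrm I_{\{\xi\}}$ for an integrable random vector $\xi$ in $\mathbb R^p$, and let $0<\tau\le1/(p+1)$. For every $a\in\mathbb R^p$ there is $z\in\mathbb R^p$ with $D_{FT}(\mathrm I_{\{z\}};\mathcal X)\ge\tau$ and*
$$R(\mathrm I_{\{z\}};\mathcal X)\le\frac{1}{1-p\tau}R(\mathrm I_{\{a\}};\mathcal X).$$

The next section shows that the expectation fails for fuzzy data as soon as $p\ge3$.

## 4. Main results

For $0\le\tau\le1/(p+1)$ and $1\le j\le p$, put
$$\varphi_j(\tau)=1-\frac2j+\frac1{1-(p+1-j)\tau},\qquad C_p(\tau)=\max\{1,\varphi_1(\tau),\dots,\varphi_p(\tau)\}.$$
When $p\ge2$ the entry $1$ is redundant, since $\varphi_2\ge1$.

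**Theorem 4.1.** *For every $p\ge1$,*
$$\pi_p(\tau)=\begin{cases}C_p(\tau),&0<\tau\le\dfrac1{p+1},\\[2mm] \dfrac{1-\tau}{\tau},&\dfrac1{p+1}<\tau\le\dfrac12.\end{cases}$$

The two expressions agree at $\tau=1/(p+1)$, where $\varphi_j=1+(p-1)/j$ and so $C_p=p$. In the first range, the upper bound holds in every direction and at every level simultaneously.

**Theorem 4.2.** *Let $\mathcal X\in L^1[\mathcal F_c(\mathbb R^p)]$ and $0<\tau\le1/(p+1)$. For every fuzzy set $A$ there is a fuzzy set $B$ with $D_{FT}(B;\mathcal X)\ge\tau$ and*
$$\mathrm E|s_{\mathcal X}(u,\alpha)-s_B(u,\alpha)|\le C_p(\tau)\,\mathrm E|s_{\mathcal X}(u,\alpha)-s_A(u,\alpha)|$$
*for all $(u,\alpha)\in\mathbb S^{p-1}\times[0,1]$. In particular, $R(B;\mathcal X)\le C_p(\tau)R(A;\mathcal X)$.*

Averaging over directions and levels does not improve the constant. Neither does restricting to finite samples or to continuous variables.

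**Theorem 4.3.** *Let $p\ge2$, $0<\tau\le1/(p+1)$ and $0<c<C_p(\tau)$. There is $\mathcal X\in L^1[\mathcal F_c(\mathbb R^p)]$ with $R^*(\mathcal X)>0$ such that*
$$R(B;\mathcal X)>c\,R^*(\mathcal X)\quad\text{whenever}\quad D_{FT}(B;\mathcal X)\ge\tau .$$
*One can choose $\mathcal X$ to take $p+1$ values with rational probabilities, each value having at most $p+1$ distinct levels, all of them polytopes. Alternatively, one can choose $\mathcal X$ continuous.*

These variables come from the following family.

**Example 4.4.** Fix $p\ge2$, $j\in\{1,\dots,p\}$ and $0\le\sigma<1/(p+1)$, with $\sigma>0$ if $j=1$. Let $M\ge2$ and $\Lambda>0$ be parameters. Set
$$k=p+1-j,\qquad q=\frac{1-k\sigma}{j},\qquad v_0=0,\qquad v_i=M^ie_i\quad(1\le i\le p).$$
Let $V$ equal each of $v_0,\dots,v_{k-1}$ with probability $\sigma$, and each of $v_k,\dots,v_p$ with probability $q$. Put $F=\operatorname{conv}\{v_k,\dots,v_p\}$.

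If $j=1$, take $\mathcal X=\mathrm I_{\{V\}}$.

If $j\ge2$, define for $k\le l\le p$
$$Q_l=\operatorname{conv}\big(\{0,-e_1,\dots,-e_p\}\cup\{M^2e_{i+1}-e_i:l\le i<p\}\big).$$
These polytopes decrease with $l$. The function $h_{Q_l}$ is non-negative, and its zero set on the sphere is
$$N_l=\{u\in\mathbb S^{p-1}:u_1,\dots,u_p\ge0,\ M^2u_{i+1}\le u_i\text{ for }l\le i<p\}.$$
This set has non-empty interior in the sphere, so $\mu_l:=\int_{N_l}\langle u,v_l\rangle\,du>0$.

Divide $(0,1]$, from left to right, into left-open and right-closed intervals $T_k,\dots,T_{p+1}$ of lengths
$$|T_l|=\gamma/\mu_l\quad(k\le l\le p),\qquad |T_{p+1}|=\gamma M^{-p-1}.$$
Here $\gamma>0$ makes the lengths add up to one; it does not depend on $\Lambda$. Define $\mathcal X$ by its levels:
$$\mathcal X_\alpha=\begin{cases}\operatorname{conv}(\Lambda Q_l\cup\{V\}),&\alpha\in T_l,\ k\le l\le p,\\ \{V\},&\alpha\in T_{p+1}.\end{cases}$$

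Finally, for any $j$, let $\zeta$ be uniform on the unit ball and independent of $V$. For $\eta\geq 0$, let $\mathcal X^\eta$ have the levels $\mathcal X_\alpha+\eta\zeta$. Then $\mathcal X^0=\mathcal X$. For $\eta>0$ the variable $\mathcal X^\eta$ is continuous, because its support function is $s_{\mathcal X}(u,\alpha)+\eta\langle u,\zeta\rangle$.

The idea for $j\ge2$ is as follows. When $\Lambda$ is large, the levels in $T_l$ reveal $V$ only in directions close to $N_l$. When $M$ is large, these directions essentially measure the $l$-th coordinate. The lengths $|T_l|$ give the coordinates equal weight, so $\rho_1$ behaves like the $\ell^1$-norm and favours the coordinatewise median. It is well known that this median can leave the convex hull of the data. A fuzzy set of depth greater than $\sigma$, however, must contain one and the same point of $F$ in all its levels.

We now apply these results to the two kinds of median in (1).

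**Corollary 4.5.** *If $\mathcal X\in L^1[\mathcal F_c(\mathbb R^p)]$, then every Tukey median $B$ satisfies $R(B;\mathcal X)\le p\,R^*(\mathcal X)$. For $p\geq 2$, the factor $p$ cannot be lowered even for point-valued variables with a unique Tukey median.*

There is no corresponding guarantee for the depth of a 1-median.

**Corollary 4.6.**

*(a) Let $p\ge3$ and $1\le c<2-2/p$. There is a fuzzy random variable $\mathcal X$, uniform on $p$ fuzzy sets, such that 1-medians exist, $R^*(\mathcal X)>0$, and*
$$R(B;\mathcal X)\le c\,R^*(\mathcal X)\quad\Longrightarrow\quad D_{FT}(B;\mathcal X)=0.$$
*There is also a continuous, integrably bounded $\mathcal X$ with these three properties.*

*(b) Let $p=2$. For every $\tau>0$ there is a continuous, integrably bounded $\mathcal X$ whose 1-medians exist and all have depth less than $\tau$. Nevertheless, $\lim_{\tau\downarrow0}R_\tau(\mathcal X)=R^*(\mathcal X)$ for every $\mathcal X\in L^1[\mathcal F_c(\mathbb R^2)]$.*

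**Remark 4.7.** Since $C_p(\tau)<1+1/(1-p\tau)$, we have $\pi_p(1/(2p))<3$ in every dimension, whereas $\pi_p(1/(p+1))=p$. In the plane,
$$\pi_2(\tau)=\begin{cases}1/(1-\tau),&0<\tau\le1-1/\sqrt2,\\ 2\tau/(1-2\tau),&1-1/\sqrt2\le\tau\le1/3,\\ (1-\tau)/\tau,&1/3\le\tau\le1/2.\end{cases}$$
For $p\ge2$, none of the terms $\varphi_j$ can be dropped. Indeed, for $0<\tau<1/(p+1)$, differentiation shows that $\varphi_j(\tau)$ has a unique maximum over real $j>0$, at
$$j=\frac{1-(p+1)\tau}{\sqrt{\tau/2}-\tau}.$$
This expression takes every positive value as $\tau$ varies.

## 5. Proofs

We write $y^+=\max\{y,0\}$. For real numbers $y$ and $a\le t$, checking the three possible positions of $y$ gives
$$|y-t|-|y-a|=(t-a)-2\min\{(y-a)^+,\,t-a\}.\tag{3}$$

**Proof of Proposition 3.2.** Fix a fuzzy set $A$ and a pair $(u,\alpha)$. Let $Y$, $a$ and $t$ be the values of $s_{\mathcal X}$, $s_A$ and $s_B$ there. Changing all signs if necessary, assume $a\le t$.

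Since $\mathbb P(Y\ge t)\ge\tau$, we have $\mathrm E|Y-a|\ge\tau(t-a)$. By (3),
$$\mathrm E|Y-t|\le\mathrm E|Y-a|+(1-2\tau)(t-a)\le\frac{1-\tau}\tau\,\mathrm E|Y-a|.$$
Integrate as in (2) and take the infimum over $A$. ∎

**Proof of Proposition 3.3.** Let $\mathcal H$ be the family of closed halfspaces $H$ with $\mathbb P(\xi\in H)>1-\tau$. Any $p+1$ of them intersect, and $\mathcal H$ contains the $2p$ halfspaces defining a large cube. By Helly's theorem, $K=\bigcap\mathcal H$ is a non-empty compact convex set.

Every $z\in K$ has $D_{FT}(\mathrm I_{\{z\}};\mathcal X)\ge\tau$. Otherwise $\mathbb P(\langle u,\xi-z\rangle\ge0)<\tau$ for some $u$. For small $\varepsilon>0$, the halfspace $\{x:\langle u,x-z\rangle\le-\varepsilon\}$ would then belong to $\mathcal H$ and miss $z$.

Let $z$ be the point of $K$ nearest to $a$. We may assume $z\ne a$. For $\varepsilon>0$, the halfspace $\{x:\langle a-z,x-z\rangle\ge\varepsilon\}$ misses $K$. By Helly's theorem, it misses the intersection of at most $p$ members of $\mathcal H$, so it has probability at most $p\tau$. Letting $\varepsilon\downarrow0$, the event $\{\langle a-z,\xi-z\rangle\le0\}$ has probability at least $1-p\tau$.

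On this event, $\|\xi-a\|^2\ge\|\xi-z\|^2+\|a-z\|^2$. Using the triangle inequality on its complement, we obtain
$$\mathrm E\|\xi-z\|\le\mathrm E\|\xi-a\|+p\tau\|a-z\|,\qquad \mathrm E\|\xi-a\|\ge(1-p\tau)\|a-z\|.$$
Combining these inequalities proves the claim. ∎

For the upper bound, fix $0<\tau\le1/(p+1)$ and write $C=C_p(\tau)$. Given an integrable real random variable $Y$ and $a\in\mathbb R$, call $t\in\mathbb R$ *admissible for $(Y,a)$* if
$$\mathbb P(Y\ge t)\ge\tau,\qquad\mathbb P(Y\le t)\ge\tau,\qquad\mathrm E|Y-t|\le C\,\mathrm E|Y-a|.\tag{4}$$
The first condition defines a half-line $(-\infty,U_1(Y)]$. The third defines a compact interval containing $a$, whose right endpoint we call $U_2(Y,a)$. Put $U(Y,a)=\min\{U_1(Y),U_2(Y,a)\}$. Then $t$ is admissible if and only if
$$-U(-Y,-a)\le t\le U(Y,a).\tag{5}$$
Moreover, $U(\lambda Y,\lambda a)=\lambda U(Y,a)$ for all $\lambda\ge0$. The constant $C_p(\tau)$ comes from the next lemma.

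**Lemma 5.1.** *Let $Y_0,\dots,Y_p$ be integrable random variables with $\sum_iY_i\ge0$, and let $a_0,\dots,a_p$ be real numbers with $\sum_ia_i\ge0$. Then $\sum_iU(Y_i,a_i)\ge0$.*

**Proof.** Suppose not, and choose $t_i>U(Y_i,a_i)$ with $\sum_it_i=0$. Put
$$J=\{i:t_i>U_2(Y_i,a_i)\},\qquad j=|J|.$$
For $i\in J$ we have $t_i>a_i$. As $\sum_i t_i\le\sum_i a_i$, it follows that $j\le p$.

For $i\notin J$ we have $t_i>U_1(Y_i)$, that is, $\mathbb P(Y_i\ge t_i)<\tau$. Hence the event $G=\{Y_i<t_i\text{ for all }i\notin J\}$ satisfies
$$\mathbb P(G)>1-(p+1-j)\tau\ge0.\tag{6}$$
If $j=0$, then $\sum_iY_i<0$ on $G$, which is impossible. Thus $1\le j\le p$.

For $i\in J$, set $d_i=t_i-a_i>0$ and $Z_i=(Y_i-a_i)^+$, and let $S=\sum_{i\in J}d_i$. The sum of $Y_i-t_i$ over all $i$ is non-negative, and on $G$ the terms with $i\notin J$ are negative. Therefore
$$\sum_{i\in J}Z_i\ge\sum_{i\in J}(Y_i-a_i)\ge S\quad\text{on }G.\tag{7}$$

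For $i\in J$ we also have $\mathrm E|Y_i-t_i|>C\,\mathrm E|Y_i-a_i|$. By (3) and $C\ge1$,
$$d_i-2\mathrm E\min\{Z_i,d_i\}>(C-1)\mathrm E|Y_i-a_i|\ge(C-1)\mathrm EZ_i.$$
In other words, $\mathrm Ef_i(Z_i)<d_i$, where $f_i(z)=2\min\{z,d_i\}+(C-1)z$.

The function $f_i$ is concave and non-decreasing on $[0,\infty)$, with $f_i(0)=0$. Hence $f_i(z)\ge f_i(S)\min\{z/S,1\}$. By (7), the non-negative sum $\sum_{i\in J}f_i(Z_i)/f_i(S)$ is at least $1$ on $G$. Taking expectations,
$$\mathbb P(G)<\sum_{i\in J}\frac{d_i}{2d_i+(C-1)S}\le\frac1{2/j+C-1}.$$
The last step is Jensen's inequality for the concave function $x\mapsto x/(2x+C-1)$ on $(0,\infty)$, applied to the $j$ numbers $d_i/S$, whose mean is $1/j$.

Together with (6), this gives $C<\varphi_j(\tau)$, contradicting the definition of $C$. ∎

**Proof of Theorem 4.2.** Write $Y_{u,\alpha}=s_{\mathcal X}(u,\alpha)$ and $a_{u,\alpha}=s_A(u,\alpha)$. For $\alpha\in[0,1]$, define
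$$H_{u,\alpha}=\{x:\langle u,x\rangle\le U(Y_{u,\alpha},a_{u,\alpha})\},\qquad K_\alpha=\bigcap_{0\le\beta\le\alpha}\ \bigcap_{u\in\mathbb S^{p-1}}H_{u,\beta}.$$
The sets $K_\alpha$ are compact and convex, and they decrease with $\alpha$.

*Step 1. Each $K_\alpha$ is non-empty, and $h_{K_\alpha}(w)$ is admissible for $(Y_{w,\alpha},a_{w,\alpha})$ for every $w\in\mathbb S^{p-1}$.*

Fix $\alpha$ and $w$. By (5) and $K_\alpha\subseteq H_{w,\alpha}$, it suffices to show that $K_\alpha$ meets
$$H'=\{x:\langle-w,x\rangle\le U(-Y_{w,\alpha},-a_{w,\alpha})\}.$$
Let $z$ maximize $\langle w,\cdot\rangle$ over $A_\alpha$. For each $\omega$, let $\xi(\omega)$ maximize it over $\mathcal X_\alpha(\omega)$. No measurability of $\xi$ is needed.

Each of the halfspaces $H'$ and $H_{u,\beta}$, $\beta\le\alpha$, has the form $\{x:\langle n,x\rangle\le U(Y,a)\}$ with
$$Y\ge\langle n,\xi\rangle,\qquad a\ge\langle n,z\rangle.\tag{8}$$
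For $H'$ these are equalities. For $H_{u,\beta}$ they follow from $\mathcal X_\alpha\subseteq\mathcal X_\beta$ and $A_\alpha\subseteq A_\beta$.

Suppose that $p+1$ of these halfspaces, with repetitions allowed, have empty intersection. Denote their data by $(n_i,Y_i,a_i)$. Farkas' lemma gives $\lambda_i\ge0$ with
$$\sum_i\lambda_in_i=0,\qquad\sum_iU(\lambda_iY_i,\lambda_ia_i)=\sum_i\lambda_iU(Y_i,a_i)<0.$$
But (8) gives $\sum_i\lambda_iY_i\ge0$ and $\sum_i\lambda_ia_i\ge0$, contradicting Lemma 5.1. Since the halfspaces $H_{\pm e_i,\alpha}$ have bounded intersection, Helly's theorem completes Step 1.

*Step 2. Passing to a fuzzy set.*

Define $B(x)=\sup\{\beta:x\in K_\beta\}$, with $\sup\emptyset=0$. Then $B_\alpha=\bigcap_{\beta<\alpha}K_\beta$ for $\alpha>0$, and $B_0$ is the closure of $\bigcup_{\beta>0}K_\beta\subseteq K_0$. Thus $B\in\mathcal F_c(\mathbb R^p)$.

Fix $(w,\alpha)$. Choose $\beta_n$ strictly increasing to $\alpha$ if $\alpha>0$, and strictly decreasing to $0$ if $\alpha=0$. By Section 2.1,
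$$t_n:=h_{K_{\beta_n}}(w)\to t:=s_B(w,\alpha),\qquad a_{w,\beta_n}\to a_{w,\alpha},\qquad Y_{w,\beta_n}\to Y_{w,\alpha}\ \text{ pointwise}.$$
If $Y_{w,\beta_n}\ge t_n$ for infinitely many $n$, then $Y_{w,\alpha}\ge t$. Fatou's lemma and Step 1 give
$$\mathbb P(Y_{w,\alpha}\ge t)\ge\limsup_n\mathbb P(Y_{w,\beta_n}\ge t_n)\ge\tau.$$
The second condition in (4) follows in the same way. The third passes to the limit by dominated convergence, since $|Y_{w,\beta_n}|\le\|\mathcal X_0\|$.

Hence $s_B(w,\alpha)$ is admissible for $(Y_{w,\alpha},a_{w,\alpha})$ for every $(w,\alpha)$. Together with (2), this proves the theorem. ∎

For the lower bounds we use the notation of Example 4.4. We first locate the deep fuzzy sets.

**Lemma 5.2.** *For fixed $p$, $j$ and $M$, there are numbers $\delta(\eta)$, with $\delta(0)=0$ and $\delta(\eta)\to0$ as $\eta\downarrow0$, having the following property. If $D_{FT}(B;\mathcal X^\eta)>\sigma$ and $\alpha$ is a level at which $\mathcal X_\alpha=\{V\}$, then every point of $B_\alpha$ is within distance $\delta(\eta)$ of $F$.*

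**Proof.** The barycentric coordinates relative to $v_0,\dots,v_p$ are $b_i(x)=M^{-i}x_i$ for $i\ge1$, and $b_0=1-\sum_{i\ge1}b_i$. Since $M\ge2$, their gradients have norms in $(0,1]$.

Let $x\in B_\alpha$, let $f$ be one of the functions $\pm b_i$, and let $u$ be its normalized gradient. We have $s_B(u,\alpha)\ge\langle u,x\rangle$ and $s_{\mathcal X^\eta}(u,\alpha)\le\langle u,V\rangle+\eta$. Hence
$$\sigma<\mathbb P\big(s_{\mathcal X^\eta}(u,\alpha)\ge s_B(u,\alpha)\big)\le\mathbb P\big(f(V)\ge f(x)-\eta\big).$$
Taking $f=-b_i$ and using $b_i(V)\ge0$ gives $b_i(x)\ge-\eta$. Taking $f=b_i$ with $i<k$ and using $\mathbb P(b_i(V)>0)=\sigma$ gives $b_i(x)\le\eta$. So $x$ belongs to
$$F_\eta=\{y:b_i(y)\ge-\eta\text{ for all }i,\ b_i(y)\le\eta\text{ for }i<k\}.$$
These sets are compact and decrease to $F_0=F$ as $\eta\downarrow0$. Take $\delta(\eta)=\max_{y\in F_\eta}\operatorname{dist}(y,F)$. ∎

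**Lemma 5.3.** *Let $0<c<\varphi_j(\sigma)$. One can choose $M$ and $\Lambda$ so that, for $\eta=0$ and all sufficiently small $\eta>0$, we have $R^*(\mathcal X^\eta)>0$ and*
$$R(B;\mathcal X^\eta)>c\,R^*(\mathcal X^\eta)\quad\text{whenever}\quad D_{FT}(B;\mathcal X^\eta)>\sigma.$$

**Proof.** The variable $\mathcal X$ takes at least two different values with positive probability, so $R^*(\mathcal X)>0$ by the triangle inequality.

Let $\mathcal B=\{\mathrm I_{\{v_p\}}\}$ if $j=1$, and $\mathcal B=\{B:B_1\cap F\ne\emptyset\}$ if $j\ge2$. We first choose the parameters so that
$$m:=\inf_{B\in\mathcal B}R(B;\mathcal X)>c\,R^*(\mathcal X).\tag{9}$$

**Case I** ($j=1$). Here
$$m\ge\kappa p\sigma M^p,\qquad R^*(\mathcal X)\le R(\mathrm I_{\{0\}};\mathcal X)\le\kappa M^p(q+1/M).$$
Since $p\sigma/q=\varphi_1(\sigma)$, inequality (9) holds for large $M$.

**Case II** ($j\ge2$). Now $q\le1/2$. We claim that
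$$0\le\int_{N_l}\langle u,v_i\rangle\,du\le\frac{\mu_l}M\qquad(k\le l\le p,\ i\ne l).\tag{10}$$
Non-negativity is clear, as is the case $i=0$.

If $i>l$ and $u\in N_l$, then $u_i\le M^{-2(i-l)}u_l$. Hence $M^iu_i\le M^{l-1}u_l$, which gives (10).

If $1\le i<l$, exchanging the coordinates $u_i$ and $u_l$ preserves $du$ and maps $N_l\cap\{u_i>u_l\}$ into $N_l\cap\{u_i<u_l\}$. Therefore $\int_{N_l}(u_l-u_i)\,du\ge0$, and (10) follows from $M^i\le M^{l-1}$.

*An upper bound for $R^*(\mathcal X)$.* Let $A$ be the fuzzy set with $A_\alpha=\Lambda Q_l$ on $T_l$ for $l\le p$, and $A_\alpha=\{0\}$ on $T_{p+1}$. For $\alpha\in T_l$ with $l\le p$,
$$|s_{\mathcal X}(u,\alpha)-s_A(u,\alpha)|=\big(\langle u,V\rangle-\Lambda h_{Q_l}(u)\big)^+ .$$
This is at most $M^p$. As $\Lambda\to\infty$, it tends to $\langle u,V\rangle$ on $N_l$ and to $0$ elsewhere. By dominated convergence and (10), the contribution of $T_l$ to $R(A;\mathcal X)$ has a limit not exceeding
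$$|T_l|\,\mu_l(q+1/M)=\gamma(q+1/M).$$
The interval $T_{p+1}$ contributes at most $|T_{p+1}|M^p=\gamma/M$. For each $M$ we can therefore fix $\Lambda$ so that
$$R^*(\mathcal X)\le R(A;\mathcal X)\le\gamma\Big(jq+\frac{j+2}M\Big).\tag{11}$$

*A lower bound for $m$.* Let $B\in\mathcal B$. Then $B_1$ contains a point $x=\sum_{l=k}^p\theta_lv_l$ with $\theta_l\ge0$ and $\sum_l\theta_l=1$. This point lies in every level of $B$.

Fix $l\in\{k,\dots,p\}$, $\alpha\in T_l$ and $u\in N_l$. All the numbers $\langle u,v_i\rangle$ are non-negative, so
$$s_{\mathcal X}(u,\alpha)=\langle u,V\rangle,\qquad t:=s_B(u,\alpha)\ge\langle u,x\rangle\ge\theta_l\langle u,v_l\rangle.$$
Using $1-2q\ge0$, we obtain
$$\begin{aligned}\mathrm E|\langle u,V\rangle-t|&\ge q\big(\langle u,v_l\rangle-t\big)+\sum_{i\ne l}\mathbb P(V=v_i)\big(t-\langle u,v_i\rangle\big)\\&\ge\big(q+(1-2q)\theta_l\big)\langle u,v_l\rangle-\sum_{i\ne l}\mathbb P(V=v_i)\langle u,v_i\rangle.\end{aligned}$$
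By (10), the integral of this over $N_l\times T_l$ is at least $\gamma\big(q+(1-2q)\theta_l-1/M\big)$. Summing over $l$ and discarding the rest of the integral (2) gives
$$m\ge\gamma\Big(jq+1-2q-\frac jM\Big).\tag{12}$$

As $M\to\infty$, the ratio of the right-hand sides of (12) and (11) tends to
$$\frac{jq+1-2q}{jq}=1-\frac2j+\frac1{1-k\sigma}=\varphi_j(\sigma).$$
So (9) holds for large $M$.

**Conclusion in both cases.** Fix parameters satisfying (9), and suppose $D_{FT}(B;\mathcal X^\eta)>\sigma$. By Lemma 5.2 there is $B'\in\mathcal B$ with $\rho_1(B,B')\le\delta(\eta)$. Indeed, if $j=1$, every level of $B$ lies within $\delta(\eta)$ of $v_p$. If $j\ge2$, a translation of $B$ by a vector of norm at most $\delta(\eta)$ makes its 1-level meet $F$.

Also $\rho_1(\mathcal X,\mathcal X^\eta)\le\eta$. Therefore
$$R(B;\mathcal X^\eta)\ge m-\delta(\eta)-\eta,\qquad|R^*(\mathcal X^\eta)-R^*(\mathcal X)|\le\eta.$$
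These bounds do not depend on $B$, so the lemma follows from (9). ∎

**Proof of Theorem 4.3.** Choose $j$ with $\varphi_j(\tau)=C_p(\tau)$. By continuity, there is a rational $\sigma\in(0,\tau)$ with $\varphi_j(\sigma)>c$. Apply Lemma 5.3. Taking $\eta=0$ gives the finitely valued variable, and a small $\eta>0$ gives the continuous one. ∎

**Proof of Theorem 4.1.** Let $\tau\le1/(p+1)$. Theorem 4.2 shows that fuzzy sets of depth at least $\tau$ always exist. Taking the infimum over $A$ in that theorem gives $\pi_p(\tau)\le C_p(\tau)$. The reverse inequality is Theorem 4.3 when $p\ge2$. It is trivial when $p=1$, since $C_1(\tau)=1$.

Now let $1/(p+1)<\tau\le1/2$, so that $p\geq2$. The upper bound is Proposition 3.2. For the lower bound, take $j=1$ and $\sigma=(1-\tau)/p$ in Example 4.4. Then $0<\sigma<1/(p+1)<\tau$ and $q=\tau$, so $\mathrm I_{\{v_p\}}$ has depth at least $\tau$. Lemma 5.3 with $\eta=0$ gives $\pi_p(\tau)\ge\varphi_1(\sigma)=(1-\tau)/\tau$. ∎

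**Proof of Corollary 4.5.** By Theorem 4.2, a Tukey median has depth at least $1/(p+1)$. Proposition 3.2 then gives the factor $p$.

For sharpness, take $j=1$ and $0<\sigma<1/(p+1)$ in Example 4.4. The fuzzy set $\mathrm I_{\{v_p\}}$ has depth at least $q>\sigma$. By Lemma 5.2, no other fuzzy set has depth greater than $\sigma$, so it is the unique Tukey median. Now apply Lemma 5.3, noting that $\varphi_1(\sigma)\to p$ as $\sigma\uparrow1/(p+1)$. ∎

The last lemma ensures that the statements about 1-medians are not vacuous.

**Lemma 5.4.** *Every variable $\mathcal X^\eta$ of Example 4.4 with $j\geq2$ has a 1-median.*

**Proof.** For a non-empty compact convex set $K$, put
$$g_l(K)=\mathrm E\int|s_{\mathcal X^\eta}(u,\alpha)-h_K(u)|\,du\qquad(\alpha\in T_l).$$
This does not depend on the choice of $\alpha\in T_l$. The function $g_l$ is continuous in the Hausdorff metric, and
$$g_l(K)\ge\int h_K^+\,du-\mathrm E\|\mathcal X^\eta_0\|\ge\frac\kappa2\|K\|-\mathrm E\|\mathcal X^\eta_0\|.$$
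By Blaschke's theorem, $\sum_l|T_l|\,g_l(K_l)$ attains its minimum over all chains $K_k\supseteq\dots\supseteq K_{p+1}$. Let $A$ be the fuzzy set whose level on $T_l$ is the set $K_l$ of a minimizing chain.

Given any fuzzy set $B$, choose $\alpha_l\in T_l$ so that $g_l(B_{\alpha_l})$ is at most the average of $g_l(B_\alpha)$ over $T_l$. The sets $B_{\alpha_l}$ form a chain. Hence
$$R(A;\mathcal X^\eta)\le\sum_l|T_l|\,g_l(B_{\alpha_l})\le R(B;\mathcal X^\eta).\qquad∎$$

**Proof of Corollary 4.6.** (a) Take $j=p$ and $\sigma=0$. Then $V$ is uniform on $\{v_1,\dots,v_p\}$ and $\varphi_p(0)=2-2/p$. Apply Lemmas 5.3 and 5.4, first with $\eta=0$ and then with a small $\eta>0$.

(b) Take $j=p=2$ and $0<\sigma<\min\{\tau,1/3\}$. Since $\varphi_2(\sigma)>1$, Lemma 5.3 applies with $c=1$. For small $\eta>0$, every 1-median of $\mathcal X^\eta$ therefore has depth at most $\sigma$, and 1-medians exist by Lemma 5.4. The final assertion follows from Theorem 4.2, because $C_2(\tau)\to1$ as $\tau\downarrow0$. ∎

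## 6. Discussion

Theorem 4.1 shows exactly how far the agreement between depth and expected distance in (1) extends beyond the real line. One inclusion survives approximately: a Tukey median minimizes the expected distance up to the factor $p$. The other fails, because for $p\ge2$ there is no positive lower bound on the depth of 1-medians. Theorem 4.2 provides the best compromise between the two requirements.

Continuity of the variable is enough on the line to reconcile the simplicial medians with the others [7]. It does not restore (1) in higher dimensions, where Corollary 4.6 gives continuous variables for which no 1-median is a Tukey median. For $p\geq2$, consistency results for Tukey medians such as those of [8] therefore concern a parameter that is in general different from the 1-median.

The non-existence of support medians in [7] is inherited from point-valued data. The positive cost of arbitrarily small depth for $p\ge3$ has no counterpart for the spatial median, by Proposition 3.3. Our examples obtain it from the requirement that the levels be nested.

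These examples use up to $p+1$ levels, with very different sizes and very different weights. We have not determined the price of depth for random convex sets, which have a single level, or for fuzzy data with a fixed number of levels in high dimension. Theorem 4.2 remains an upper bound in both cases. The analogous question for $\rho_r$ with $r>1$ also remains open, since the expected distance then no longer decomposes as in (2).
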